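\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bn}{\mathbf{n}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A uniform expansion for the $m$-th longest runs\\
of random sequences with fixed composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence with prescribed numbers of $k\ge2$ kinds of letters is arranged
uniformly at random, and the lengths of all its runs are sorted as
$l_0\ge l_1\ge\cdots$. For $q\ge1$, the probability that $l_m\le q$ is written
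as a convergent series whose truncation errors are bounded uniformly in $k$,
in the composition and in $q$. Let $b$ be the number of elements outside a
most frequent letter type. The leading term uses only the mean and the variance
of the number of runs longer than $q$. Its error is at most $C\sqrt{m+1}/b$ with
an absolute constant $C$, and this order is attained for every fixed $m$ as
$b\to\infty$. A fixed number of further terms brings the error below any
prescribed power of $1/b$, for all $m$ at once. Uniform Poisson and normal
approximations and a bound on the variance of $l_m$ follow.
\end{abstract}

\section{Introduction}\label{S:intro}

Long runs are a standard indication that a sequence is not random
\citep{BK}. Since a single error can break the longest run, \citet{Kong}
proposed to use the second longest run, the third longest run, and so on.
Theorem~3 of that paper gives their exact distribution, for a fixed composition
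with $k$ letter types, as an alternating sum over $2k$ indices. Such a sum does
not show how large the probability is, and it comes with no rule for discarding
terms. The first goal of this paper is an exact formula for the same probability
that can be cut off after a bounded number of terms, with one error bound for all
compositions. The second goal is to deduce the shape of the distributions,
including a bound that quantifies the narrowing with increasing $m$ which Kong
observed numerically.

Other exact results for several letter types are due to \citet{Morris},
\citet{Schuster} and \citet{Kong2006}. \citet{Taylor}, extending work of
\citet{Gessel}, counts arrangements without long runs by a single integral of a
product of polynomials. The asymptotic theory goes back to \citet{Mood}, who
proved normal limits for run counts when the alphabet, the limiting proportions
and the run lengths are fixed. Long runs in independent trials are treated by
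\citet{GSW} and \citet{BHJ}. For a fixed composition, the runs of \emph{one}
letter type form an urn model. Normal approximations and Edgeworth expansions for
such models are given by \citet{MJM} and \citet{Mir}. \citet{Feray} proves central
limit theorems for patterns in multiset permutations by bounding cumulants. We
know of no earlier approximation for the pooled runs that is uniform in the
alphabet, the composition and the run length. Such an approximation has to cover
both the Poisson range and the normal range.

The leading term of our series is the signed compound Poisson measure with two
matched moments. Measures of this kind were developed for independent summands
\citep{Presman,Kruopis} and have been applied to runs in independent trials
\citep{CV}. The work here lies in controlling the dependence caused by fixing the
composition. It is done in two steps. First the generating function is written as
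a linear functional of an exponential, by a variant of the device of Gessel and
Taylor. Then recurrences satisfied by the functional are used to bound the
factorial cumulants. The induction in the second step is modelled on the treatment
of the Kirkwood--Salsburg equations in statistical mechanics \citep{Ruelle}.

The major result is Theorem~\ref{Th:main}, which rests on the cumulant bound of
Theorem~\ref{Th:cum}. Its simplest case concerns the longest run $l_0$. If $\mu$
and $\sigma^2$ are the mean and the variance of the number of runs longer than
$q\ge1$, then
\begin{equation}\label{E:longest}
 \Bigl|P(l_0\le q)-\exp\Bigl(\frac{\sigma^2-3\mu}{2}\Bigr)\Bigr|
 \le \frac{C}{n-\max_i n_i}
\end{equation}
with an absolute constant $C$, where $n_i$ are the letter counts and $n$ is their
sum. We do not compute numerical values of the constants. The case $q=0$, which
concerns the total number of runs, is not treated.

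Throughout, a run is a maximal block of equal letters, and all arrangements with
composition $\bn=(n_1,\dots,n_k)$ are equally likely. We assume $k\ge2$,
$n_1\ge\dots\ge n_k\ge1$ and $q\ge1$, and we put
\[
 a=n_1,\quad b=n-a,\quad p_i=n_i/n,\quad p=p_1,\quad \beta=1-p,\quad
 B_i=n-n_i+1,\quad d=q+1.
\]
As in \citet{Kong}, $l_m$ is the length of the $(m+1)$-th longest run of the whole
sequence, and is $0$ if there is no such run. Let $X_i$ be the number of runs of
letter $i$ that are longer than $q$, and let $X=\sum_iX_i$. Then $l_m\le q$ if and
only if $X\le m$. We write $\mu_i=\E X_i$, $\mu=\E X$, $\mu'=\mu-\mu_1$ and
$\sigma^2=\Var X$. The symbol $(u)_j$ is the falling factorial, and a quotient of
falling factorials is $0$ when its numerator is $0$. The coefficient of $x^j$ in
$f$ is $[x^j]f$. The variables $s$ and $t$ are always related by $t=1+s$.

Section~\ref{S:functional} contains the exact identities. Section~\ref{S:bounds}
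bounds the moments, the characteristic function and the cumulants. The expansion
is proved in Section~\ref{S:main} and applied in Section~\ref{S:limits}.

\section{A linear functional for the number of long runs}\label{S:functional}

The $b$ elements that are not of type $1$ leave $b+1$ \emph{gaps}, including the
two ends, which hold the elements of type $1$. A run counted by $X_1$ fills a
nonempty gap. Any other run counted by $X$ has an empty gap in its interior. Hence
$0\le X\le b+1$. When nearly all gaps hold long runs it is better to count the
deficit, so we define
\[
 V=\begin{cases}
 X&\text{if } d\beta>1/10\quad\text{(case A)},\\
 b+1-X&\text{if } d\beta\le1/10\quad\text{(case B)},
 \end{cases}
 \qquad \nu=\E V,\qquad Z(s)=\E(1+s)^V .
\]

Words without equal neighbours have generating function
$(1-\sum_i x_i/(1+x_i))^{-1}$ \citep[Lemma~2.2]{Taylor}. A single run, marked by
$t$ if it is longer than $q$, has generating function
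$\gamma(x)=(x+sx^d)/(1-x)$. Substituting runs for letters gives
\begin{equation}\label{E:G}
 G=\sum_{\text{words}}\prod_i(1+s_i)^{X_i}x_i^{n_i}
 =\Bigl(1-\sum_i\frac{x_i+s_ix_i^d}{1+s_ix_i^d}\Bigr)^{-1}.
\end{equation}
The following formulas, of a type that goes back to \citet{Mood}, determine $\mu$
and $\sigma^2$.

\begin{lemma}\label{L:mom}
For $r\ge1$ and $i\ne j$,
\[
 \E(X_i)_r=(B_i)_r\frac{(n_i)_{rd}}{(n)_{rd}},\qquad
 \E X_iX_j=\frac{(n_i)_d(n_j)_d}{(n)_{2d}}\bigl[(B_i-d)(B_j-d)+n-2d+1\bigr].
\]
\end{lemma}

\begin{proof}
The elements of type $i$ form a uniform weak composition of $n_i$ into $B_i$
parts. Any $r$ given parts are all at least $d$ with probability
$(n_i)_{rd}/(n)_{rd}$, which proves the first formula. For the second, let
$G_0=(1-\sum x_i)^{-1}$. The derivative of \eqref{E:G} in $s_i$ and $s_j$ at zero
is $2G_0^3x_i^d(1-x_i)x_j^d(1-x_j)$. The coefficient of $x_1^{n_1}\cdots x_k^{n_k}$
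in $2G_0^3x_i^gx_j^h$, divided by the number of arrangements, is
$(n_i)_g(n_j)_h(n-g-h+2)!/n!$. Adding the four terms gives the result.
\end{proof}

Define a linear functional on polynomials in $x,w,z_2,\dots,z_k$ by
\[
 \cL\Bigl(x^\ell w^g\prod_{i\ge2}z_i^{h_i}\Bigr)
 =\frac{(a)_\ell}{(n)_\ell}\,\frac{\prod_{i\ge2}(n_i)_{h_i}}{(b)_g},
\]
with the value $0$ if $\ell>a$ or $g>b$. It acts coefficientwise on power series
in $s$. Write $y=1-x$ and set
\begin{align*}
 v&=x^d, & \chi(\xi)&=\frac{s\xi^q(1-\xi)}{1+s\xi^d} &&\text{for } V=X,\\
 v&=y(1+x+\dots+x^q), & \chi(\xi)&=-\frac{st^{q-1}\xi^q(1-t\xi)}{1-st^q\xi^d}
 &&\text{for } V=b+1-X.
\end{align*}

\begin{proposition}\label{P:rep}
We have $Z(s)=\cL(e^\Phi)$, where
\begin{equation}\label{E:Phi}
 \Phi=(b+1)\log(1+sv)+\sum_{i\ge2}z_i\chi(\xi_i),\qquad
 \xi_i=\frac{z_iwy}{1+sv}.
\end{equation}
If $X$ is replaced by $X_1$ in the definition of $V$, the same holds with $\chi=0$.
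\end{proposition}

\begin{proof}
Put $x=x_1$, $U=y/(1+sv)$ and $\psi=\sum_{i\ge2}x_i(1+\chi(x_i))$. Words weighted
by $t^V$ have generating function
\[
 (U-\psi)^{-1}=\sum_{j\ge0} U^{-j-1}\psi^j .
\]
For $V=X$ this is \eqref{E:G} with all $s_i=s$. For $V=b+1-X$, take $s_i=-s/t$ in
\eqref{E:G}, replace $x_i$ by $tx_i$ for $i\ge2$, and multiply by $t$. To count
only $X_1$, take $s_i=0$ for $i\ge2$ instead.

Now use
$\psi^j=j!\,[u^j]\exp(u\sum_{i\ge2}x_i)\exp(u\sum_{i\ge2}x_i\chi(x_i))$ and extract
the coefficient of $\prod_{i\ge2}x_i^{n_i}$. Consider a monomial
$u^r\prod x_i^{h_i}$ of the second exponential, and let $g=\sum h_i-r$. It
contributes only if all $h_i\le n_i$ and $j=b-g$, and its contribution is
\[
 \frac{(b-g)!}{\prod_{i\ge2}(n_i-h_i)!}\,U^{g-b-1}
 =\frac{b!}{\prod_{i\ge2}n_i!}\cdot\frac{\prod_{i\ge2}(n_i)_{h_i}}{(b)_g}
 \cdot\frac{(1+sv)^{b+1}U^g}{(1-x)^{b+1}}.
\]
In $\exp\sum_{i\ge2} z_i\chi(\xi_i)$ the same monomial appears as
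$(wU)^g\prod z_i^{h_i}$. Finally
$[x^a]\,x^\ell(1-x)^{-b-1}=\binom na(a)_\ell/(n)_\ell$. Division by the number of
arrangements completes the proof.
\end{proof}

For a series $f$ put $\av f=\cL(fe^\Phi)/\cL(e^\Phi)$, a formal power series in
$s$. We need three kinds of derivatives of $\Phi$:
\begin{equation}\label{E:der}
\begin{aligned}
 \Phi_i&=z_i\,\partial_{z_i}\Phi=z_i\bigl(\chi(\xi_i)+\xi_i\chi'(\xi_i)\bigr),\qquad
 \Phi_w=w\,\partial_w\Phi=\sum_{i\ge2}z_i\xi_i\chi'(\xi_i),\\
 \Phi_x&=xy\,\partial_x\Phi=(b+1)\eta-(x+\eta)\Phi_w,\qquad
 \eta=\pm\frac{d\,s\,x^dy}{1+sv}.
\end{aligned}
\end{equation}
Here $\partial_xy=-1$, and the sign is $+$ in case A and $-$ in case B.

\begin{lemma}\label{L:rec}
For $M=x^\ell y^hw^g\prod_{i\ge2}z_i^{h_i}$,
\begin{align*}
 (n-\ell-h)\av{xM}&=(a-\ell)\av M-\av{M\Phi_x},&
 \av{z_iM}&=(n_i-h_i)\av M-\av{M\Phi_i},\\
 (n-\ell-h)\av{yM}&=(b-h)\av M+\av{M\Phi_x},&
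 (b-g)\av{wM}&=\av M+\av{wM\Phi_w}.
\end{align*}
The relation for $\av{wM}$ is asserted modulo $s^{j+1}$, for any $j$ such that
$Me^\Phi$ has degree less than $b$ in $w$ modulo $s^{j+1}$.
\end{lemma}

\begin{proof}
On monomials in $x,w,z_i$ one checks that
\[
 \cL\bigl((nx-a)f+xy\,\partial_xf\bigr)=0,\quad
 \cL(z_if)=\cL(n_if-z_i\partial_{z_i}f),\quad
 \cL(f)=\cL(bwf-w^2\partial_wf),
\]
the last provided $\deg_wf<b$. Take $f=Me^\Phi$ and use
$xy\,\partial_xM=(\ell-(\ell+h)x)M$. This gives three of the relations. The one for
$\av{yM}$ follows from $x+y=1$.
\end{proof}

\section{Bounds that hold for every composition}\label{S:bounds}

Define
\[
 \log Z(s)=\sum_{j\ge1}\kappa_js^j,\qquad \Lambda=1+\nu,\qquad
 \theta=\sqrt{\Lambda/b},\qquad D=b^{1/20},\qquad L=\lfloor b/D^3\rfloor .
\]
Thus $\kappa_1=\nu$, $\kappa_2=(\sigma^2-\nu)/2$ and $b^{-1/2}\le\theta\le\sqrt3$.
In this section $b$ exceeds a sufficiently large absolute constant. The letters
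$C,c$ denote positive absolute constants that may change from line to line, and
$o(\cdot)$ refers to $b\to\infty$, uniformly in everything else. A quantity is
\emph{negligible} if its absolute value is at most $Ce^{-cD}$.

When $q$ is large some runs are too rare to matter. We remove them by defining a
variable $V^*$ in three ranges.
\begin{itemize}
\item[(i)] If $d\le D$, then $V^*=V$.
\item[(ii)] If $d>D$ and $d\beta\le D/2$, then $V^*$ is $V$ with $X$ replaced by
$X_1$. Here $p>1/2$.
\item[(iii)] If $d>D$ and $d\beta>D/2$, then $V^*=0$.
\end{itemize}
Lemma~\ref{L:mom} gives $\mu'\le\sum_{i\ge2}n_ip_i^q\le b2^{-q}$ and
$\mu_1\le(b+1)e^{-d\beta}$, so $P(V\ne V^*)$ is negligible. Define $Z^*$ and
$\kappa_j^*$ from $V^*$ in the same way as $Z$ and $\kappa_j$. Both variables lie in
$[0,b+1]$, so $\kappa_j-\kappa_j^*$ is negligible for each fixed $j$, with constants
depending on $j$.

\begin{lemma}\label{L:mean}
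In case A we have $bp^d\le C\Lambda$ in ranges (i) and (ii), and
$n\sum_{i\ge2}p_i^d\le C\Lambda$ in range (i). In case B,
\begin{equation}\label{E:nuB}
 c\,bd\beta\le(b+1)p(1-p^q)\le\nu\le b+1-\mu_1\le(b+1)d\beta .
\end{equation}
\end{lemma}

\begin{proof}
If $d\le n_i$ and $d\le n/2$, then
\[
 \frac{(n_i)_d}{(n)_d}=p_i^d\prod_{h<d}\Bigl(1-\frac{h(n-n_i)}{n_i(n-h)}\Bigr)
 \ge p_i^d\Bigl(1-\frac{d^2(1-p_i)}{n_i}\Bigr).
\]
In range (ii) we have $d\le n/2\le a$ and $d^2\beta/a\le D^2/b$, so
$bp^d\le2\mu_1$. In range (i), each letter with $n_i\ge2d^2$ satisfies
$B_ip_i^d\le2\mu_i$. The sum of $B_ip_i^d$ over the other letters is at most
$n(2d^2/n)^q\le8$. As $B_i\ge n/2$ for $i\ge2$, case A follows.

In case B, $V$ is at least the number of gaps that hold between $1$ and $q$
elements. The mean of this number is $(b+1)(p-(a)_d/(n)_d)\ge(b+1)p(1-p^q)$. Since
$p^q\ge9/10$, we have $1-p^q\ge9q\beta/10$. The last inequality in \eqref{E:nuB} is
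the union bound $(a)_d/(n)_d\ge1-d\beta$.
\end{proof}

\begin{lemma}\label{L:var}
We have $\sigma^2\le\frac74\nu+1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:mom}, $\E(X_i)_2\le(1-1/B_i)\mu_i^2$, and therefore
$\Var X_i\le\min(\mu_i,B_i-\mu_i)$. In ranges (ii) and (iii) this gives
$\Var V^*\le\E V^*$, which suffices.

Now let $d\le D$. If $n_i<d$, then $X_i=0$. If $i\ne j$ and $n_i,n_j\ge d$, the
bracket in Lemma~\ref{L:mom} is at most $(B_i-q)(B_j-q)$, because $B_i+B_j\ge n$.
Hence, for all $i\ne j$,
\begin{equation}\label{E:cov}
 \E X_iX_j\le\mu_i\mu_j\exp\Bigl(\frac{d^2}{n-2d}-\frac q{B_i}-\frac q{B_j}\Bigr),
 \qquad
 \Cov(X_i,X_j)\le(1+o(1))\frac{q^2+1}{n}\mu_i\mu_j .
\end{equation}

Consider case A. The function $u^q(1-u)$ increases on $[0,1/2]$ and
$\beta\le1-p_2$, so
\[
 \frac{\mu'}{n}\le(1+o(1))\sum_{i\ge2}(1-p_i)p_i^d\le(1+o(1))\,p_2^q(1-p_2)^2
 \le(1+o(1))\frac{8}{27}\,2^{-q}.
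\]
Also $\sum_{i\ne j}\mu_i\mu_j\le2\mu\mu'$ and $(q^2+1)2^{-q}\le5/4$. Thus
$\sigma^2\le(1+\frac{20}{27}+o(1))\mu\le\frac74\nu$.

In case B we have $d^2/n\le q/(5b)$. For $i=1$ the exponent in \eqref{E:cov} is then
at most $-(4/5-o(1))/b$. Since $\mu_1\ge0.9(b+1)$, we get
$\Cov(X_1,X-X_1)\le-0.7\mu'$. Next,
$(q^2+1)\mu'/n\le(q^2+1)\beta^d\le1/100$, so $\Var(X-X_1)\le1.1\mu'$. Therefore
\[
 \sigma^2\le b+1-\mu_1-0.3\mu'=\nu+0.7\mu'.
\]
Finally $\mu'$ is at most the mean number $(b+1)\beta$ of empty gaps. By
\eqref{E:nuB} this is at most $\nu/p\le20\nu/19$.
\end{proof}

\begin{lemma}\label{L:four}
If $|1+s|=1$, then $|Z(s)|\le C\sqrt b\,\exp\bigl(-cb(\nu/b)^3|s|^2\bigr)$.
\end{lemma}

\begin{proof}
We have $|Z(s)|=|\E t^X|$. The variable $X-X_1$ is determined by the order of the
elements not of type $1$ together with the set of empty gaps. Fixing these data and
using Cauchy's formula,
\[
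 |Z(s)|\le\binom na^{-1}\sum_r\binom{b+1}{r}\bigl|[x^a]\gamma(x)^r\bigr|
 \le\binom na^{-1}\frac{p^{-a}}{2\pi}\int_{-\pi}^{\pi}
 \bigl(1+|\gamma(pe^{\ii\alpha})|\bigr)^{b+1}d\alpha .
\]
By Parseval's identity the average of $(1+|\gamma|)^2$ on this circle is at most
$2/(1-p^2)\le2/\beta$. By Stirling's formula $\binom nap^a\beta^b\ge c/\sqrt b$.
Hence
\[
 |Z(s)|\le C\sqrt b\,\max_{|x|=p}\bigl(\beta+\beta|\gamma(x)|\bigr)^{b-1}.
\]
Put $\omega=p^q$ and $x=pe^{\ii\alpha}$. Then
$|1+s\omega|^2=1-\omega(1-\omega)|s|^2$, and
\[
 |1+sx^q|\le|1+s\omega|+|s|\omega q|1-e^{\ii\alpha}|,\qquad
 |1-x|^2=\beta^2+p|1-e^{\ii\alpha}|^2 .
\]
The inequality of arithmetic and geometric means gives
$1-\omega=\beta\sum_{h<q}p^h\ge q\beta\sqrt{\omega/p}$. So, by the
Cauchy--Schwarz inequality,
\[
 \frac{\beta^2|1+sx^q|^2}{|1-x|^2}
 \le|1+s\omega|^2+\frac{|s|^2\omega^2q^2\beta^2}{p}
 \le1-\omega^2(1-\omega)|s|^2 .
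\]
It follows that $\beta+\beta|\gamma(x)|\le1-\frac12p\,\omega^2(1-\omega)|s|^2$.

It remains to see that $p\,\omega^2(1-\omega)\ge c(\nu/b)^3$. In case A we have
$p\ge\omega$, $1-\omega\ge1-e^{-1/20}$ and $\nu\le(b+1)p^d+bp^q\le3b\omega$. In
case B we have $p\ge\omega\ge9/10$ and $1-\omega\ge cd\beta\ge c\nu/b$.
\end{proof}

\begin{theorem}\label{Th:cum}
For $1\le j\le L$ we have $|\kappa_j^*|\le C\Lambda(C\theta)^{j-1}$.
\end{theorem}

\begin{proof}
Range (iii) is trivial. In the other ranges $Z^*=\cL(e^\Phi)$, with $\chi=0$ in
range (ii). Let $\epsilon>0$ be a small absolute constant, to be fixed below. Until
it is fixed, the constants $C$ do not depend on it. Put
\[
 R=\frac\epsilon\theta,\qquad \delta=\frac1{10(1+d\beta)}\ge\frac1{20D}.
\]
Assign the weights
\[
 \|s\|=R,\quad \|x\|=p(1+\delta\beta),\quad \|y\|=\beta(1+\delta),\quad
 \|w\|=\frac{1+\delta}b,\quad \|z_i\|=n_i(1+\delta).
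\]
Expand the series in \eqref{E:Phi} and \eqref{E:der} as they are written, with
$t=1+s$ and with $y$ kept as a separate symbol. For such a series, $\|f\|$ is the
sum of the absolute values of its terms evaluated at the weights. This norm is
submultiplicative. Note that $\|x\|\le1$ and $\|x\|^d\le2p^d$.

\emph{Step 1: the norms of the series.} We first show that
\begin{equation}\label{E:n1}
 b\|v\|\le C\Lambda,\qquad R\|v\|+Rd\beta p^q\le C\epsilon\delta .
\end{equation}
In case A, Lemma~\ref{L:mean} gives the first bound and also
$R\le C\epsilon p^{-d/2}$. Therefore
\begin{equation}\label{E:Rp}
 Rp^q\le C\epsilon p^{d/2-1}\le C\epsilon e^{-d\beta/2}\le C\epsilon\delta^2,
\end{equation}
which gives the second bound because $d\beta\le1/\delta$. In case B we have
$\|v\|\le2d\beta$ and $\delta\ge1/11$, and \eqref{E:nuB} gives
$bd\beta\le C\Lambda$ and $R\le C\epsilon(d\beta)^{-1/2}$. This proves \eqref{E:n1}.

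For small $\epsilon$ it follows that $\|(1+sv)^{-1}\|\le1+\delta$, so that
$\|\xi_i\|\le u_i:=p_i(1+\delta)^4\le\frac32p_i$. We next show that
\begin{equation}\label{E:n2}
 \sum_{i\ge2}n_i\|\chi(\xi_i)\|\le CR\Lambda,\qquad
 \|\chi(\xi_i)\|+\|\xi_i\chi'(\xi_i)\|\le C\epsilon\delta .
\end{equation}
Only range (i) needs proof. Consider case A. If $\beta\ge1/4$, then
$d\delta\le2/5$ and $u_i^q\le Cp_i^q$. If $\beta<1/4$, then $u_i\le p/2$, so
$du_i^q\le p^q\le\frac43p^d$. In both situations Lemma~\ref{L:mean} and
\eqref{E:Rp} give
\[
 \sum_{i\ge2}n_iu_i^q\le C\Lambda,\qquad dRu_i^q\le C\epsilon\delta .
\]
In particular $Ru_i^d\le1/2$ for small $\epsilon$. Summing the geometric series
gives $\|\chi(\xi_i)\|\le4Ru_i^q$ and $\|\xi_i\chi'(\xi_i)\|\le CdRu_i^q$, and
\eqref{E:n2} follows. In case B we have $(1+R)u_i\le3/40+C\epsilon\le1/4$. Both
norms are then at most $Cd4^{-q}Ru_i\le CR\beta$. Since $R\beta\le C\epsilon$ and
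$b\beta\le C\Lambda$, \eqref{E:n2} holds again.

By \eqref{E:n1}, $\|\eta\|\le C\epsilon\delta p$. We can now fix $\epsilon$ so that
\begin{equation}\label{E:n3}
 \|\Phi_x\|\le\tfrac14\delta pb,\qquad \|\Phi_w\|\le\tfrac14\delta b,\qquad
 \|\Phi_i\|\le\tfrac14\delta n_i,\qquad \|\Phi\|\le CR\Lambda .
\end{equation}

\emph{Step 2: the induction.} Define the \emph{size} of
$M=x^\ell y^hw^g\prod z_i^{h_i}$ to be $\beta\ell+h+g$. Every term $s^rN$ of the
series in \eqref{E:n3} has $r\ge1$, and its monomial $N$ has size at most $3Dr$.
Indeed, $x^dy$ and the monomials of $v$ have size at most $D+1$. A term
$s^r\xi^{h}$ of $\chi$ has $h\le rd\le rD$, because $\chi\ne0$ only in range (i).
The extra factor $x$ in $\Phi_x$ adds at most $1$.

For a power series $f$ in $s$ write $|f|_j=\sum_{r\le j}|[s^r]f|R^r$. We claim that
\begin{equation}\label{E:claim}
 |\av M|_j\le\|M\|\qquad\text{if $0\le j\le L$ and $M$ has size at most $3D(L-j)$.}
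\end{equation}
We use induction on $j$ and, for fixed $j$, on the total degree. The claim is clear
for the monomial $1$. Write any other admissible monomial as $xM$, $yM$, $z_iM$ or
$wM$, and use the corresponding relation of Lemma~\ref{L:rec}. Since
$3DL=o(\delta b)$, the exponents of $M$ satisfy $h,g=o(\delta b)$ and
$\ell+h=o(\delta n)$. The degree condition in that lemma holds because $3DL<b$.

The induction on the degree gives $|\av M|_j\le\|M\|$. For a term $s^rN$ of
$\Phi_x$ with $r\le j$, the monomial $MN$ has size at most $3D(L-(j-r))$. The
induction on $j$ gives $|s^r\av{MN}|_j\le R^r\|M\|\|N\|$. Summing over the terms,
$|\av{M\Phi_x}|_j\le\|M\|\|\Phi_x\|$. The same argument applies to $\av{M\Phi_i}$
and $\av{wM\Phi_w}$.

We have $\av{xM}=0$ if $\ell\ge a$, and $\av{z_iM}=0$ if $h_i\ge n_i$. Apart from
these trivial cases, \eqref{E:n3} yields
\begin{align*}
 \frac{|\av{xM}|_j}{\|M\|}&\le\frac a{n-h}+\frac{\delta pb/4}{n-\ell-h}
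   \le p\bigl(1+(\tfrac14+o(1))\delta\beta\bigr)\le\|x\|,\\
 \frac{|\av{yM}|_j}{\|M\|}&\le\frac{b+\delta b/4}{n-\ell-h}\le\|y\|,\qquad
 \frac{|\av{z_iM}|_j}{\|M\|}\le n_i+\frac{\delta n_i}4\le\|z_i\|,\\
 \frac{|\av{wM}|_j}{\|M\|}&\le\frac{1+\delta(1+\delta)/4}{b-g}\le\|w\|.
\end{align*}
This proves \eqref{E:claim}.

\emph{Step 3: the cumulants.} The identity
$s\,\partial_s\log Z^*=\av{s\,\partial_s\Phi}$ gives
\[
 \kappa_j^*=\sum_{r=1}^j\frac rj\,[s^{j-r}]\bigl\langle[s^r]\Phi\bigr\rangle .
\]
The monomials of $[s^r]\Phi$ have size at most $3Dr$. For $j\le L$, \eqref{E:claim}
therefore applies to them at order $j-r$. Hence
$|\kappa_j^*|R^j\le\|\Phi\|\le CR\Lambda$, which is the assertion.
\end{proof}

\section{The distribution of the $m$-th longest run}\label{S:main}

Put
\[
 \Psi(s)=\exp(\nu s+\kappa_2s^2),\qquad
 \frac{Z(s)}{\Psi(s)}=\sum_{h\ge0}c_hs^h,\qquad
 T_h(j)=[t^j]\frac{(t-1)^h\Psi(t-1)}{1-t},
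\]
where $T_h(j)=0$ for $j<0$. We have $c_0=1$, $c_1=c_2=0$ and $c_3=\kappa_3$. In
general $c_h$ is determined by the first $h$ moments of $V$. Define
\[
 \hQ_H=\sum_{h<H}c_hT_h(m)\quad\text{in case A},\qquad
 \hQ_H=1-\sum_{h<H}c_hT_h(b-m)\quad\text{in case B}.
\]
The first approximation $\hQ_3$ involves only $T_0(j)=\sum_{r\le j}\pi_r$, where
$\pi_{-1}=0$ and
\begin{equation}\label{E:pi}
 \pi_0=e^{(\sigma^2-3\nu)/2},\qquad
 (r+1)\pi_{r+1}=(2\nu-\sigma^2)\pi_r+(\sigma^2-\nu)\pi_{r-1}.
\end{equation}
The other $T_h$ are finite differences of $T_0$.

\begin{theorem}\label{Th:main}
For every composition with $k\ge2$ letter types, every $q\ge1$ and every $m\ge0$,
we have $P(l_m\le q)=\lim_{H\to\infty}\hQ_H$. For each $H\ge3$ there is a constant
$C_H$, depending only on $H$, such that
\begin{equation}\label{E:main}
 \bigl|P(l_m\le q)-\hQ_H\bigr|\le C_H\,\frac{\sqrt{1+\min(m,\nu)}}{b^{(H+3)/6}} .
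\end{equation}
In particular the error of $\hQ_3$ is at most $C_3\sqrt{m+1}/b$, and the error of
$\hQ_H$ is at most $\sqrt3\,C_Hb^{-H/6}$ for all $m$.
\end{theorem}

\begin{proof}
The function $Z/\Psi$ is entire, so $Z=\sum_hc_hs^h\Psi$ uniformly on compact sets.
Divide by $1-t$ and extract the coefficient of $t^j$. This gives
$P(V\le j)=\sum_hc_hT_h(j)$, which is the first assertion.

In the rest of the proof constants may depend on $H$. If $b$ is bounded, then so
are $V$, the $c_h$ with $h<H$, and the corresponding $T_h(j)$, uniformly in $j$. We
may therefore assume that $b$ is large. By \emph{the circle} we mean the set of
$s=e^{\ii\tau}-1$ with $|\tau|\le\pi$.

\emph{Step 1: the cumulant series.} Let $K^*(s)=\sum_{j\le L}\kappa_j^*s^j$ and
$R_0=\epsilon_0\min(1/\theta,L/\Lambda)$, with $\epsilon_0$ a small constant. Then
$R_0\ge c\epsilon_0D^{-3}$. By Theorem~\ref{Th:cum}, $|K^*|\le C\Lambda R_0\le L$ on
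the disc $|s|\le R_0$. The coefficient of $s^j$ in $e^{K^*}$ is thus at most
$e^LR_0^{-j}$ in absolute value, and for $j\le L$ it equals $[s^j]Z^*$.

On the disc $|1+s|\le1$, the modulus of the $L$-th derivative of $Z^*$ is largest at
$s=0$. So on the circle $Z^*$ differs from its Taylor polynomial of degree $L-1$ by
at most $|s|^L[s^L]Z^*$. If also $|s|\le R_0/4$, we get
$|Z^*-e^{K^*}|\le3(e/4)^L$. As $|Z-Z^*|\le2P(V\ne V^*)$ on the circle,
\begin{equation}\label{E:arc}
 Z-e^{K^*}\ \text{is negligible on the part of the circle where }|s|\le R_0/4 .
\end{equation}

\emph{Step 2: decay of $\Psi$.} We show that
\begin{equation}\label{E:Psi}
 \min(\sigma^2,2\nu-\sigma^2)\ge c\Lambda-1,\qquad
 |\Psi(s)|\le Ce^{-c\Lambda|s|^2}\quad\text{on the circle}.
\end{equation}
The first bound implies the second, because
$\log|\Psi|=-\frac12|s|^2(\nu+(\sigma^2-\nu)\cos\tau)$. By Theorem~\ref{Th:cum},
$|\sigma^2-\nu|\le C\Lambda\theta$. This proves the first bound when $\theta$ is
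below a small absolute constant.

Otherwise $\nu\ge cb$, and Lemma~\ref{L:var} gives the bound for $2\nu-\sigma^2$.
Take $s$ on the circle with $|s|^2=D/b$, so that $|s|\le R_0/4$. At this point $Z$
is negligible by Lemma~\ref{L:four}, and hence so is $e^{K^*}$ by \eqref{E:arc}. On
the other hand, Theorem~\ref{Th:cum} gives
$\operatorname{Re}K^*(s)=-\sigma^2D/(2b)+O(1)$. Thus $\sigma^2\ge cb$, and
\eqref{E:Psi} follows. Its constants do not depend on $\epsilon_0$, which affects
only how large $b$ has to be.

\emph{Step 3: the error on the circle.} Let
\[
 \Gamma(s)=\exp\Bigl(\sum_{3\le j<H}\kappa_js^j+\sum_{H\le j\le L}\kappa_j^*s^j\Bigr).
\]
Its Taylor coefficients of order $h<H$ are the $c_h$. The differences
$\kappa_j-\kappa_j^*$ are negligible for $j<H$, so Theorem~\ref{Th:cum} gives
\[
 |\log\Gamma(s)|\le C\Lambda\theta^2|s|^3\le C\epsilon_0\Lambda|s|^2
 \qquad(|s|\le R_0).
\]
Fix $\epsilon_0$ small enough. On the part of the circle where $|s|\le R_0/4$,
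\eqref{E:Psi} then gives $|\Psi\Gamma|\le Ce^{-c\Lambda|s|^2}$, and \eqref{E:arc}
shows that $Z-\Psi\Gamma$ is negligible.

If the circle contains a point with $|s|>R_0/4$, then $R_0<8$, which forces
$\nu\ge cb/D^3$. At such a point Lemma~\ref{L:four} gives
$|Z|\le C\sqrt b\exp(-cbD^{-15})$, which is negligible.

Put $\rho=b^{1/6}\Lambda^{-1/2}$, so that $\rho=o(R_0)$. On the disc $|s|\le\rho$ we
have $|\log\Gamma|\le C\Lambda\theta^2\rho^3=C\theta$, and hence
$|\Gamma-1|\le C\theta$. Cauchy's estimates give
\begin{equation}\label{E:ch}
 |c_h|\le C\theta\rho^{-h}\quad(1\le h<H),\qquad
 \Bigl|\Gamma-\sum_{h<H}c_hs^h\Bigr|\le C\theta(|s|/\rho)^H\quad(|s|\le\rho/2).
\end{equation}
Let $\Delta=Z-\Psi\sum_{h<H}c_hs^h$. At points of the circle with $|s|>\rho/2$ we
have $\Lambda|s|^2>b^{1/3}/4$, and the bounds above show that both terms of $\Delta$
are negligible. Consequently, on the whole circle,
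\[
 |\Delta(s)|\le C\theta(|s|/\rho)^He^{-c\Lambda|s|^2}+Ce^{-cD}.
\]
We also have $|\Delta|\le b^C|\tau|$, because $\Delta(0)=0$ and its derivative on
the circle is at most $b^C$. Use this second bound for $|\tau|\le b^{-A}$, with $A$
a large constant, and the first bound elsewhere. We obtain
\begin{equation}\label{E:int}
 \int_{-\pi}^{\pi}\frac{|\Delta(s)|}{|s|}\,d\tau
 \le C\theta(\rho\sqrt\Lambda)^{-H}=C\theta b^{-H/6}.
\end{equation}
The function $\Delta/(1-t)$ is entire, and its coefficient of $t^j$ is
$P(V\le j)-\sum_{h<H}c_hT_h(j)$. Therefore
\begin{equation}\label{E:unif}
 |P(l_m\le q)-\hQ_H|\le C\theta b^{-H/6}=C\sqrt\Lambda\,b^{-(H+3)/6}.
\end{equation}
This proves \eqref{E:main} when $\Lambda\le2(m+1)$.

\emph{Step 4: the case $\Lambda>2(m+1)$.} Let $j=m$ in case A and $j=b-m$ in case B.
Then $|j-\nu|\ge\Lambda/2$; in case B this uses $\nu\le(b+1)/10$. Let
$\lambda=\pm\Lambda^{-1/2}$ have the sign of $j-\nu$. For $t=e^{\lambda+\ii\tau}$
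and $s_0=e^{\ii\tau}-1$ we have $t-1=s_0+\lambda+O(|\lambda s_0|+\lambda^2)$. Since
$|\kappa_2|\le C\Lambda$, \eqref{E:Psi} gives
\[
 \log|\Psi(t-1)|\le\nu\lambda-c\Lambda|s_0|^2+C(1+\sqrt\Lambda\,|s_0|).
\]
For $h\ge1$, $T_h(j)$ is a coefficient of the entire function
$-(t-1)^{h-1}\Psi(t-1)$. Integration over $|t|=e^\lambda$ gives
\[
 |T_h(j)|\le C\Lambda^{-h/2}e^{-|j-\nu|/\sqrt\Lambda}
 \le C\Lambda^{-h/2}e^{-\sqrt\Lambda/2}\qquad(1\le h<H+3).
\]
Now apply \eqref{E:ch} and \eqref{E:unif} with $H+3$ in place of $H$. The error of
$\hQ_{H+3}$ is at most $Cb^{-(H+3)/6}$. Each of the three terms of
$\hQ_{H+3}-\hQ_H$ is at most
$C\sqrt\Lambda\,e^{-\sqrt\Lambda/2}b^{-(H+3)/6}\le Cb^{-(H+3)/6}$. This completes
the proof.
\end{proof}

In case A, \eqref{E:longest} is the instance $m=0$, $H=3$ of the theorem. In case B
with $b$ large, $\mu\ge0.9b$ and $\sigma^2\le\mu$ by Lemma~\ref{L:var}. Then
$P(X=0)\le\sigma^2/\mu^2$ and the exponential are both $O(1/b)$. For bounded $b$,
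\eqref{E:longest} is trivial.

The bound for the leading term has the right order in both $b$ and $m$.

\begin{proposition}\label{P:sharp}
There is an absolute constant $c>0$ with the following property. Fix $m\ge0$, put
$\lambda=m+\frac12$ and $q=1$, and let $\bn=(a,1,\dots,1)$ have $b$ singletons and
$a=\lfloor\sqrt{\lambda b}\rfloor$. Then
\[
 \lim_{b\to\infty}b\,\bigl|P(l_m\le1)-\hQ_3\bigr|
 =\frac{20}3\Bigl|m-\frac14\Bigr|\frac{e^{-\lambda}\lambda^m}{m!}\ge c\sqrt{m+1}.
\]
\end{proposition}

\begin{proof}
For large $b$ we are in case A, and $\nu\to\lambda$. Put
$\alpha_j=(a)_{2j}/(a)_2^j$, which tends to $1$. For fixed $j$, Lemma~\ref{L:mom}
gives $\E(X)_j=\nu^j\alpha_j\bigl(1+3\binom j2/b+o(1/b)\bigr)$. Hence
$\kappa_2\to0$ and
\[
 6\kappa_3=\nu^3\bigl(\alpha_3-3\alpha_2+2+o(1/b)\bigr),\qquad
 \alpha_3-3\alpha_2+2=\frac{40a^2-136a+120}{a^2(a-1)^2}.
\]
So $bc_3\to20\lambda^2/3$. Moreover
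\[
 T_3(m)\to-[t^m](t-1)^2e^{\lambda(t-1)}
 =\Bigl(m-\frac14\Bigr)\frac{e^{-\lambda}\lambda^{m-2}}{m!}.
\]
Theorem~\ref{Th:main} with $H=4$ gives
$P(l_m\le1)-\hQ_3=c_3T_3(m)+O(b^{-7/6})$. This proves the limit, and the inequality
follows from Stirling's formula.
\end{proof}

Theorem~\ref{Th:main} also applies when only the runs of a nonempty set $S$ of
letter types are sorted. Give every element outside $S$ a new letter type of its
own. This does not change the distribution of the runs of the letters in $S$, and
the new letters have no runs longer than $q\ge1$. The parameter $b$ becomes
$n-\max_{i\in S}n_i$. With $S=\{i\}$ this covers each marginal distribution under
the first definition of \citet{Kong}, in which every letter type is sorted
separately. It does not give their joint distribution.

We turn to the cost of computing $\hQ_H$. The proof of Proposition~\ref{P:rep} does
not use the ordering of the $n_i$, and it allows the distinguished letter to be
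absent. With that choice, $\E(1+s)^X$ is obtained from
\[
 \prod_{i=1}^k\Bigl(1+\sum_{j\ge1}\sum_{r=1}^j\sum_{u=0}^r
 \frac{(-1)^{j-r+u}}{r!}\binom{j-1}{r-1}\binom ru(n_i)_{jd+u}\,s^jw^{jd+u-r}\Bigr)
\]
by replacing $w^g$ with $1/(n)_g$. In every partial product, the exponents of $w$
that accompany $s^j$ lie in $[jq,jd]$. Modulo $s^H$ each partial product therefore
has $O(H^2)$ terms. Together with \eqref{E:pi}, this shows that for fixed $H$ and
$m\le n$ the value $\hQ_H$ requires $O(n)$ arithmetic operations and one
exponential, whatever the value of $k$.

\section{Limit laws and the width of the distributions}\label{S:limits}

In this section the composition is arbitrary, with $k\ge2$, and $C$ is an absolute
constant. Let $\mathcal N$ be the standard normal distribution function, and let
$\Pi_\nu$ be a Poisson variable with mean $\nu$.

\begin{corollary}\label{C:limits}
For all $q\ge1$,
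\[
 \sup_j|P(V\le j)-P(\Pi_\nu\le j)|\le C\sqrt{\frac{1+\nu}b},
\]
and, if $\sigma>0$,
\[
 \sup_{m\ge0}\Bigl|P(l_m\le q)-\mathcal N\Bigl(\frac{m-\mu}\sigma\Bigr)\Bigr|
 \le\frac C\sigma .
\]
\end{corollary}

\begin{proof}
We may assume that $b$ is large. We use
$|e^{u}-e^{u'}|\le|u-u'|\max(|e^u|,|e^{u'}|)$. By Theorem~\ref{Th:cum} and
\eqref{E:Psi}, on the circle
$|\Psi-e^{\nu s}|\le C\Lambda\theta|s|^2e^{-c\Lambda|s|^2}$. Divide by $|s|$,
integrate, and add \eqref{E:int} with $H=3$. This proves the first bound.

For the second we may assume that $\sigma$ is large. Then $\sigma^2$ and $\Lambda$
are of the same order, by Lemma~\ref{L:var} and \eqref{E:Psi}. Let
$\varphi(\tau)=e^{\ii\nu\tau-\sigma^2\tau^2/2}$. The exponents of
$\Psi(e^{\ii\tau}-1)$ and $\varphi(\tau)$ differ by $O(\Lambda|\tau|^3)$, so
$|\Psi-\varphi|\le C\Lambda|\tau|^3e^{-c\Lambda\tau^2}$. Esseen's smoothing
inequality \citep[Section~XVI.3]{Feller} states that
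\[
 \sup_u\Bigl|P(V\le u)-\mathcal N\Bigl(\frac{u-\nu}\sigma\Bigr)\Bigr|
 \le C\int_{-\pi}^{\pi}\frac{|Z(e^{\ii\tau}-1)-\varphi(\tau)|}{|\tau|}\,d\tau
 +\frac C\sigma .
\]
By \eqref{E:int} the right side is at most $C/\sigma$. Since
$X-\mu=\pm(V-\nu)$, the same bound holds for $X$.
\end{proof}

Suppose that $b\to\infty$ while $k$, $\bn$ and $q\ge1$ vary in any way. If $\nu$ has
a finite limit, then $V$ has a Poisson limit. If $\nu\to\infty$, then
$\sigma\to\infty$ by \eqref{E:Psi}, and $X$ is asymptotically normal. Every sequence
has a subsequence of one of these two kinds.

\begin{corollary}\label{C:width}
For all $m\ge0$,
\[
 \Var l_m\le C\Bigl(1+\frac{n^2}{b^2(m+1)}\Bigr).
\]
\end{corollary}

\begin{proof}
Write $\mu(q)$ for $\mu$ at threshold $q\ge1$. By Lemma~\ref{L:mom},
$\mu(q+1)\le p\,\mu(q)$. Theorem~\ref{Th:cum} gives $|\kappa_j|\le C\Lambda$ for
$j\le4$, a bound that is trivial for bounded $b$. Since $\nu\le\mu$, it follows that
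$\E(X-\mu)^4\le C(1+\mu)^2$.

Put $m'=m+1$ and $l=\max(l_m,1)$, and let $q_0$ be the least $q\ge1$ with
$\mu(q)\le m'$. Let $h\ge1$. The event $l>q_0+h$ says that $X\ge m'$ at a threshold
where $\mu\le m'p^h$. The event $l<q_0-h$ is either empty or says that $X<m'$ at a
threshold where $\mu\ge m'p^{-h}$. By the fourth moment bound, their probabilities
are at most
\[
 \frac{C}{m'^2(1-p^h)^4}\qquad\text{and}\qquad\frac{Cp^{2h}}{m'^2(1-p^h)^4}
\]
respectively. By Markov's inequality the first probability is also at most $p^h$.
Hence
\[
 P(|l-q_0|>h)\le
 \begin{cases}
 C\min\bigl(1,(m'\beta^2h^2)^{-2}\bigr)&\text{if } h\le1/\beta,\\
 Cp^{h/2}/m'&\text{if } h>1/\beta .
 \end{cases}
\]
Summing with weights $2h+1$ gives $\E(l-q_0)^2\le1+C/(m'\beta^2)$. Since
$|l-l_m|\le1$, the result follows.
\end{proof}

\end{document}
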